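# Which maps are penalized least squares fits? A converse to the Lipschitz lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear models with nonnegative convex penalties and an added ridge term. We ask which maps from the penalty parameters to $q$ fitted coefficients can occur, when the model may contain further coefficients. Let $\kappa=\lambda_{max}/\lambda_{min}$. Every $M$-Lipschitz map that vanishes somewhere occurs exactly, in a problem for which the constant of the Lipschitz lemma is at most $23\kappa^2M$. We then drop the Lipschitz assumption on the penalties and ask how large the minimized criterion must be for a given map to be approximated uniformly. For one penalty parameter we determine this within a factor of 50. For any number of parameters with a fixed sum we determine it exactly, as a quadratic variation along supermartingales. Lasso penalties on the further coefficients suffice, at the cost of a factor of at most $1+\kappa/4$. In these approximation results, the dimension and the design may grow with the accuracy.

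## Setup: fitted maps and their cost

Take training data $y=X\theta^*+\epsilon$, with the sample size normalization absorbed into $X$ and $y$. Fix $w>0$ and $\Lambda=[\lambda_{min},\lambda_{max}]^J$, where $0<\lambda_{min}<\lambda_{max}$. Let $\hat\theta_\lambda$ minimize

$$F_\lambda(\theta)=\frac12\|y-X\theta\|^2+\sum_{j=1}^J\lambda_j\Big(P_j(\theta)+\frac w2\|\theta\|^2\Big).$$

A *problem* is a choice of $p$, $X$, $y$ and convex penalties $P_j:\mathbb R^p\to[0,\infty)$. Unmarked norms are Euclidean. Write $s(\lambda)=\sum_j\lambda_j$ and $V(\lambda)=F_\lambda(\hat\theta_\lambda)$.

For $K$-Lipschitz penalties, the note [1] gives the following Lipschitz constant for $\lambda\mapsto\hat\theta_\lambda$:

$$D=\frac1{wJ\lambda_{min}}\left(K+w\sqrt{\frac{2(1+J\kappa)C}{J\lambda_{min}w}}\right),\qquad C=\frac12\|\epsilon\|^2+\lambda_{max}\sum_{j=1}^J\Big(P_j(\theta^*)+\frac w2\|\theta^*\|^2\Big).$$

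Feng and Simon [2] use bounds of this kind to control the error from tuning $\lambda$. To see how far such bounds can be improved, we describe the maps that actually occur.

Let $S\subseteq\Lambda$ be compact and let $\varphi:S\to\mathbb R^q$ be continuous. The *fitted map* of a problem consists of the first $q$ coordinates of $\hat\theta_\lambda$. Define

$$B(\varphi)=\inf\Big\{b:\ \varphi\text{ is a uniform limit on }S\text{ of fitted maps of problems with }\max_SV\le b\Big\}.$$

We always have $V\le C$ on $\Lambda$. Conversely, the lemma is deterministic, so we may take $\theta^*$ to be the fit at $(\lambda_{max},\dots,\lambda_{max})$ and $\epsilon$ to be its residual. Then $C=\max_\Lambda V\le\kappa\max_SV$. For $S=\Lambda$, therefore, $B(\varphi)$ is the least value of $C$ compatible with $\varphi$.

The closest earlier converses are qualitative. Baes, Diehl and Necoara [3] obtain continuous maps from parametric convex programs. Hempel, Goulart and Lygeros [4] obtain continuous piecewise affine maps from parametric linear programs. In those works the parameter is not restricted to weighting penalties, and no stability bound is matched. For the lasso, Mairal and Yu [5] construct paths with exponentially many segments, but do not prescribe their shape.

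We use two classical facts about functions of one variable.

* **Riesz's criterion.** The supremum of $\sum_i\|\psi(x_{i+1})-\psi(x_i)\|^2/(x_{i+1}-x_i)$ over partitions of an interval equals $\int\|\psi'\|^2$ if $\psi$ is absolutely continuous. Otherwise it is infinite.
* **The maximal inequality** [6]. Let $\mathcal Mf(t)$ be the supremum of the averages of $|f|$ over intervals containing $t$. Then $\|\mathcal Mf\|_{L^2(\mathbb R)}\le(1+\sqrt2)\|f\|_{L^2(\mathbb R)}$.

## Lemma 1: stability, convex penalties

Let $r_\lambda=y-X\hat\theta_\lambda$, and let $R_\lambda\in[0,\infty)^J$ have entries $P_j(\hat\theta_\lambda)+\frac w2\|\hat\theta_\lambda\|^2$. For all $\lambda,\nu\in\Lambda$,

$$F_\lambda(\hat\theta_\nu)-V(\lambda)\ge\frac12\|r_\lambda-r_\nu\|^2+\frac{ws(\lambda)}2\|\hat\theta_\lambda-\hat\theta_\nu\|^2,\tag{1}$$

$$w\,\frac{s(\lambda)+s(\nu)}2\,\|\hat\theta_\lambda-\hat\theta_\nu\|^2\le\langle\lambda-\nu,R_\nu-R_\lambda\rangle\le\|\lambda-\nu\|_\infty\frac{V(\lambda)+V(\nu)}{\lambda_{min}}.\tag{2}$$

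If the penalties are $K$-Lipschitz, then

$$\|\hat\theta_\lambda-\hat\theta_\nu\|\le D\|\lambda-\nu\|_1.\tag{3}$$

This is the standard strong convexity argument, and it needs no differentiability. The note [1] states (3) with $\|\lambda-\nu\|_2$. That version can fail by a factor approaching $\sqrt J$, as the last example below shows.

### Proof

Subtract $\frac12\|X(\theta-\hat\theta_\lambda)\|^2+\frac{ws(\lambda)}2\|\theta-\hat\theta_\lambda\|^2$ from $F_\lambda(\theta)$. The result is convex and still has subgradient zero at $\hat\theta_\lambda$. This gives (1).

Adding (1) to its version with $\lambda$ and $\nu$ exchanged gives the first part of (2). The second part follows from $\|R_\lambda\|_1\le V(\lambda)/\lambda_{min}$.

Every fit has squared norm at most $2C/(wJ\lambda_{min})$. For $K$-Lipschitz penalties it follows that

$$\|R_\nu-R_\lambda\|_\infty\le\Big(K+w\sqrt{2C/(wJ\lambda_{min})}\Big)\|\hat\theta_\lambda-\hat\theta_\nu\|.$$

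Substituting this into the first part of (2) gives (3). ∎

## Theorem 2: converse, Lipschitz penalties

Let $M>0$ and $\rho=M\sqrt J\lambda_{max}$. Suppose that $\varphi:\Lambda\to\mathbb R^q$ satisfies

$$\|\varphi(\lambda)-\varphi(\nu)\|\le M\|\lambda-\nu\|,\qquad\|\varphi(\lambda)\|\le\rho.$$

(The second condition follows from the first if $\varphi$ vanishes somewhere.) Then $\varphi$ is exactly the fitted map of a problem with $p=q+J$, Lipschitz penalties, and

$$D\le23\kappa^2M.$$

For bounded $\kappa$ this is optimal up to a constant, uniformly in $J$ and $w$, because (3) forces $D\ge M$ when $\varphi(\lambda)=M\lambda$.

### Proof

Put $\bar s=J\lambda_{max}$ and write $\theta=(z,t)\in\mathbb R^q\times\mathbb R^J$. We will make the minimizer equal to

$$\theta_\lambda=(\varphi(\lambda),t_\lambda),\qquad t_\lambda=\frac{4M\bar s\,\lambda}{\bar s+s(\lambda)}.$$

Each coordinate of $t_\lambda$ lies in $(0,4M\lambda_{max})$. Since $\|\lambda\|^2\le\lambda_{max}s(\lambda)$ and $\bar s+s(\lambda)\ge2\sqrt{\bar s\,s(\lambda)}$, we also have $\|t_\lambda\|\le2\rho$.

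Let $d=(t_\lambda-t_\nu)/(4M\bar s)$. Direct calculation gives

$$\lambda-\nu=(\bar s+s(\lambda))\Big(d+\frac\nu{\bar s}\sum_jd_j\Big).$$

Since $\sqrt J\|\nu\|\le\bar s$, this implies $\|\lambda-\nu\|\le4\bar s\|d\|$. Hence

$$\|\varphi(\lambda)-\varphi(\nu)\|\le\|t_\lambda-t_\nu\|.\tag{4}$$

We turn (4) into convexity with an indefinite quadratic form, as in Minty's correspondence between nonexpansive and monotone maps [7]. Let $h(z,t)=\frac w2(\|t\|^2-\|z\|^2)$, and define

$$P_0(\theta)=\max\Big\{0,\ \frac{w\rho^2}2+\sup_{\nu\in\Lambda}\big[h(\theta_\nu)+\langle\nabla h(\theta_\nu),\theta-\theta_\nu\rangle\big]\Big\}.$$

This function is convex, nonnegative and $\sqrt5w\rho$-Lipschitz. At $\theta=\theta_\lambda$, the bracket equals $h(\theta_\lambda)-h(\theta_\lambda-\theta_\nu)$. By (4), it is largest at $\nu=\lambda$. Since also $h(\theta_\lambda)\ge-w\rho^2/2$, we obtain

$$w(-\varphi(\lambda),t_\lambda)\in\partial P_0(\theta_\lambda).$$

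Take $\theta^*=0$ and $\epsilon=0$, and choose $X$ so that the loss is $w\bar s\|t\|^2$. Set

$$P_j(\theta)=P_0(\theta)+8wM\bar s\,|t_j-4M\lambda_{max}|.$$

Then $F_\lambda$ has a subgradient at $\theta_\lambda$ whose two blocks are

$$-ws(\lambda)\varphi(\lambda)+ws(\lambda)\varphi(\lambda)=0,\qquad2w(\bar s+s(\lambda))t_\lambda-8wM\bar s\lambda=0.$$

Therefore $\hat\theta_\lambda=\theta_\lambda$.

Since $\sqrt J\rho=M\bar s$, we may take $K=11wM\bar s$. At $\theta=0$ the bracket equals $-h(\theta_\nu)$, so $P_0(0)\le w\rho^2$. Hence $P_j(0)\le33w\rho^2$ and $C\le33w\bar s\rho^2$. Substitution gives

$$D\le\kappa M(11+\sqrt{132}\,\kappa)\le23\kappa^2M.\qquad∎$$

## Theorem 3: converse, lasso penalties

Write $\varphi_\lambda=\varphi(\lambda)$. A *certificate* on a finite set $S'\subseteq S$ consists of Euclidean vectors $r_\lambda$ and vectors $a_\lambda\in[0,\infty)^J$ such that, for all $\lambda,\nu\in S'$,

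$$\langle r_\lambda,r_\nu-r_\lambda\rangle+\langle\lambda,a_\nu-a_\lambda\rangle+ws(\lambda)\langle\varphi_\lambda,\varphi_\nu-\varphi_\lambda\rangle\ge0.\tag{5}$$

Its *value* is the maximum over $S'$ of

$$v(\lambda)=\frac12\|r_\lambda\|^2+\langle\lambda,a_\lambda\rangle+\frac{ws(\lambda)}2\|\varphi_\lambda\|^2.$$

These are interpolation conditions in the spirit of Taylor, Hendrickx and Glineur [8]. Let $\kappa_S=\max_Ss/\min_Ss$, which is at most $\kappa$. For continuous $\varphi$ and $b>0$, the following hold.

**(a)** $B(\varphi)\le b$ if and only if every finite subset of $S$ has a certificate of value at most $b$.

**(b)** Define $B_{lasso}$ like $B$, but allow only $P_j(\theta)=\|\theta^{(j)}\|_1$, where the blocks $\theta^{(j)}$ partition the coordinates after the first $q$. Then

$$B(\varphi)\le B_{lasso}(\varphi)\le(1+\kappa_S/4)B(\varphi).$$

**(c)** If $\varphi$ has nonnegative coordinates, the first $q$ coordinates can be included in block 1 as well. The upper bound in (b) then increases by $\lambda_{max}H$, where $H=\max_S\|\varphi\|_1$.

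### Proof

*From problems to certificates.* Given a problem, take its residuals $r_\lambda$. Let $a_{\lambda,j}$ be $P_j(\hat\theta_\lambda)$ plus $w/2$ times the squared norm of the last $p-q$ coordinates of $\hat\theta_\lambda$. Drop those coordinates from the right side of (1) and expand the squares. This gives (5) for the fitted map, with $v=V$.

On a set of $m$ points, an isometry places the residuals in $\mathbb R^m$. A bound on $V$ bounds both $r$ and $a$. Passing to a convergent subsequence therefore proves the "only if" part of (a).

*A reduced problem.* Take a $\delta$-net $\lambda^1,\dots,\lambda^m$ of $S$ in the maximum norm, with a certificate of value at most $b$. Write $r_i,a_i,\varphi_i,s_i$ for the quantities at $\lambda^i$. Put

$$\tau=\frac b{4\min_Ss},\qquad\beta_{ij}=a_{ij}+\tau.$$

For $\pi\in\mathbb R^m$ with $\sum_i\pi_i=1$, let $z(\pi)=\sum_i\pi_i\varphi_i$ and

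$$G_k(\pi)=\frac12\Big\|\sum_i\pi_ir_i\Big\|^2+\frac{ws_k}2\|z(\pi)\|^2+\sum_{i,j}\lambda^k_j\beta_{ij}|\pi_i|.$$

Fix $k$, and set

$$c_i=\langle\lambda^k,a_i\rangle+\tau s_k,\qquad\gamma_i=\langle r_k,r_i-r_k\rangle+ws_k\langle\varphi_k,\varphi_i-\varphi_k\rangle.$$

Condition (5) says that $\gamma_i-c_k\ge-c_i$. In the other direction, the inequality $\langle x,x'-x\rangle\le\|x'\|^2/4$ gives

$$\gamma_i\le\frac{s_k}{4\min_Ss}\big(\|r_i\|^2+ws_i\|\varphi_i\|^2\big)\le2\tau s_k\le c_i+c_k.$$

Thus $|\gamma_i-c_k|\le c_i$. Expanding around the unit vector $e_k$, we get

$$\begin{aligned}G_k(\pi)-G_k(e_k)&\ge\frac{ws_k}2\|z(\pi)-\varphi_k\|^2+\sum_i\big[\pi_i(\gamma_i-c_k)+c_i|\pi_i|\big]\\&\ge\frac{ws_k}2\|z(\pi)-\varphi_k\|^2.\end{aligned}\tag{6}$$

Moreover, $G_k(e_k)=v(\lambda^k)+\tau s_k\le(1+\kappa_S/4)b$.

*Realization as a lasso problem.* Let $\theta$ consist of $z\in\mathbb R^q$ and coordinates $\theta_{ijl}$, for $i\le m$, $j\le J$ and $l\le N$. Place $\theta_{ijl}$ in block $j$. Let $\mathcal A$ be the affine subspace parametrized by

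$$z=z(\pi),\qquad\theta_{ijl}=\beta_{ij}\pi_i/N,\qquad\sum_i\pi_i=1.$$

For $\Gamma>0$, use the least squares loss

$$\frac12\Big\|\sum_i\frac{N\theta_{i11}}{\beta_{i1}}r_i\Big\|^2+\frac\Gamma2\operatorname{dist}(\theta,\mathcal A)^2.$$

On $\mathcal A$ we have

$$F_{\lambda^k}=G_k(\pi)+\frac{ws_k}{2N}\sum_{i,j}\beta_{ij}^2\pi_i^2.$$

Consequently $V(\lambda^k)\le G_k(e_k)+\eta_N$ for all $k$, where $\eta_N\to0$ and $\eta_N$ does not depend on $\Gamma$.

Fix $N$ and let $\Gamma\to\infty$. The ridge term keeps $\hat\theta_{\lambda^k}$ bounded. Each limit point lies in $\mathcal A$ and satisfies $G_k(\pi)\le G_k(e_k)+\eta_N$. By (6), choosing first $N$ and then $\Gamma$ large makes the fitted map $\delta$-close to $\varphi$ on the net, with $\eta_N\le\delta$.

*Between the net points.* If $\|\lambda-\lambda^k\|_\infty\le\delta$, then

$$V(\lambda)\le F_\lambda(\hat\theta_{\lambda^k})\le(1+\delta/\lambda_{min})V(\lambda^k).$$

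So (2) gives $\|\hat\theta_\lambda-\hat\theta_{\lambda^k}\|=O(\sqrt\delta)$, with a constant independent of $m$, $N$ and $\Gamma$. Since $\varphi$ is uniformly continuous, letting $\delta\to0$ shows that $B_{lasso}(\varphi)\le(1+\kappa_S/4)b$. Together with the first step, this proves (b).

*The remaining claims.* For the "if" part of (a), use $P_j=(\|\theta^{(j)}\|_1-\tau)_+$ instead. On $\mathcal A$ we have $\|\theta^{(j)}\|_1\ge\tau\sum_i|\pi_i|\ge\tau$. Thus $G_k$ decreases by the constant $\tau s_k$, and the same argument gives $B(\varphi)\le b$.

For (c), put $z$ in block 1 and add $H-\|\varphi_i\|_1$ to $\beta_{i1}$. This adds to $G_k$ the quantity

$$\lambda_1^k\Big(\|z(\pi)\|_1+\sum_i(H-\|\varphi_i\|_1)|\pi_i|\Big).$$

The coordinates of $z(\pi)$ sum to $\sum_i\pi_i\|\varphi_i\|_1$. The added quantity is therefore at least $\lambda_1^kH$, with equality at $e_k$. So (6) still holds, and the rest of the argument is unchanged. ∎

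## Theorem 4: one penalty parameter

Let $J=1$ and $S=\Lambda$. For Lipschitz $\varphi$, put

$$E(\varphi)=\max\Big\{\operatorname*{ess\,sup}_{\lambda\in\Lambda}\lambda^3\|\varphi'(\lambda)\|^2,\ \ \lambda_{max}\|\varphi(\lambda_{max})\|^2+\int_\Lambda\lambda^2\|\varphi'(\lambda)\|^2\,d\lambda\Big\}.$$

For any other continuous $\varphi$, put $E(\varphi)=\infty$. Then, for every $\Lambda$, $w$ and $q$,

$$\frac12\,wE(\varphi)\le B(\varphi)\le25\,wE(\varphi).$$

Moreover, every problem with $J=1$ satisfies

$$\|\hat\theta_\lambda-\hat\theta_\nu\|\le|\lambda-\nu|\sqrt{\frac C{w\lambda\nu(\lambda+\nu)}}.\tag{7}$$

Inequality (7) is a variant of the usual resolvent estimate for proximal maps. It removes both $K$ and $\kappa$ from $D$. The main content of the theorem is the upper bound on $B$. Up to an absolute constant, the two terms in $E$ are the only restrictions that a bound on $C$ places on limits of fitted maps.

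### Proof

*Lower bound.* Suppose that $V\le b$ on $\Lambda$. Let $L_\lambda=\frac12\|r_\lambda\|^2$, and take $u=1/\lambda>u'=1/\nu$. Divide (1) by $\lambda$, and add the same inequality with $\lambda$ and $\nu$ exchanged. The penalties cancel, leaving

$$\frac{u+u'}2\|r_\lambda-r_\nu\|^2+w\|\hat\theta_\lambda-\hat\theta_\nu\|^2\le(u-u')(L_\nu-L_\lambda).\tag{8}$$

We have $L_\nu-L_\lambda\le\sqrt{2b}\,\|r_\lambda-r_\nu\|$. Maximizing over the value of $\|r_\lambda-r_\nu\|$ gives

$$w\|\hat\theta_\lambda-\hat\theta_\nu\|^2\le b\,\frac{(u-u')^2}{u+u'}.$$

With $b=C$, this is (7).

Next, take a partition $1/\lambda_{max}=u_0<\dots<u_n=1/\lambda_{min}$. Dividing (8) by $u-u'$ and summing gives

$$w\lambda_{max}\|\hat\theta_{\lambda_{max}}\|^2+w\sum_i\frac{\|\hat\theta_{1/u_{i+1}}-\hat\theta_{1/u_i}\|^2}{u_{i+1}-u_i}\le2(b-L_{\lambda_{max}})+L_{\lambda_{max}}\le2b.$$

Both estimates pass to the first $q$ coordinates and to uniform limits. The first shows that $\varphi$ is Lipschitz and bounds the first term of $E$ by $b/(2w)$. By Riesz's criterion and the substitution $u=1/\lambda$, the second bounds the other term by $2b/w$.

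*Upper bound.* We may assume $0<E<\infty$. Let $\bar u=1/\lambda_{min}$ and $\psi(u)=\varphi(1/u)$. Extend $\psi$ linearly over $[0,1/\lambda_{max}]$, with $\psi(0)=0$. Then

$$\int_0^{\bar u}\|\psi'\|^2\le E,\qquad u\|\psi'(u)\|^2\le E\quad\text{a.e.}$$

Extend $\|\psi'\|$ by zero outside $[0,\bar u]$, and put $m=w(\mathcal M\|\psi'\|)^2$. The maximal inequality gives $\int m\le6wE$. The average of $t^{-1/2}$ over $[\alpha,\beta]\subset[0,\infty)$ is $2/(\sqrt\alpha+\sqrt\beta)$, so we also have $u\,m(u)\le4wE$.

With $r_*=4\sqrt{wE}$, define on $[0,\bar u]$

$$r(u)=r_*+\frac2{r_*}\int_u^{\bar u}m,\qquad\sigma(u)=u\,r(u),\qquad A(u)=\frac2{r_*}\int_0^u\sigma m.$$

Then $r(0)\le7\sqrt{wE}$, and $\sigma'=r-2um/r_*\ge r_*/2$ almost everywhere.

For distinct $u,u'\in[0,\bar u]$ and any $t$ between them, we have $m(t)\ge w\|\psi(u')-\psi(u)\|^2/(u'-u)^2$. For either order of $u$ and $u'$, it follows that

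$$\begin{aligned}\sigma(u)\big(r(u')-r(u)\big)+A(u')-A(u)&=\frac2{r_*}\int_u^{u'}\big(\sigma(t)-\sigma(u)\big)m(t)\,dt\\&\ge\int_u^{u'}(t-u)m(t)\,dt\\&\ge\frac w2\|\psi(u')-\psi(u)\|^2.\end{aligned}\tag{9}$$

Set $r_\lambda=r(1/\lambda)$ and $a_\lambda=A(1/\lambda)-\frac w2\|\varphi_\lambda\|^2$. Taking $u=0$ in (9) shows that $a\ge0$. Taking $u=1/\lambda$ and $u'=1/\nu$, and multiplying by $\lambda$, gives (5).

Finally, $\sigma$ is increasing, so $A(u)\le\sigma(u)(r(0)-r(u))$. With $u=1/\lambda$,

$$v(\lambda)=\frac12r(u)^2+\lambda A(u)\le\frac12r(u)^2+r(u)\big(r(0)-r(u)\big)\le\frac12r(0)^2\le25wE.$$

Theorem 3(a) completes the proof. ∎

## Theorem 5: several penalty parameters, fixed sum

Suppose that $s(\lambda)$ equals a constant $s$ on $S$. Extend the continuous map $\varphi$ to $S\cup\{0\}$ by $\varphi(0)=0$, and define

$$Q(\varphi)=\sup\ \mathbb E\sum_{k=0}^{n-1}\|\varphi(Z_{k+1})-\varphi(Z_k)\|^2.$$

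The supremum runs over all $n$ and all coordinatewise supermartingales $Z_0,\dots,Z_n$ on finite probability spaces with values in $S\cup\{0\}$. Then, with infinite values allowed,

$$B(\varphi)=\frac{ws}2\,Q(\varphi),\qquad\frac{ws}2\,Q(\varphi)\le B_{lasso}(\varphi)\le\frac{5ws}8\,Q(\varphi).$$

### Proof

*Lower bound.* Take a problem with $V\le b$ on $S$. By convention, set $V(0)=0$ and $\hat\theta_0=0$. For $\nu\in S$, the linear function

$$\ell_\nu(\lambda)=\sum_j\lambda_j\Big(\frac{\|r_\nu\|^2}{2s}+P_j(\hat\theta_\nu)\Big)$$

has nonnegative coefficients. For $\lambda\in S$, inequality (1) gives

$$\ell_\nu(\lambda)+\frac{ws}2\|\hat\theta_\nu\|^2\ge V(\lambda)+\frac{ws}2\|\hat\theta_\lambda-\hat\theta_\nu\|^2.$$

This holds with equality at $\lambda=\nu$ and also at $\lambda=0$. Substitute $\nu=Z_k$ and $\lambda=Z_{k+1}$, and take conditional expectations:

$$V(Z_k)\ge\mathbb E\Big[V(Z_{k+1})+\frac{ws}2\|\hat\theta_{Z_{k+1}}-\hat\theta_{Z_k}\|^2\ \Big|\ \mathcal F_k\Big].$$

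The same holds when $Z_k=0$, since a nonnegative supermartingale stays at zero. Summing over $k$ bounds the expected quadratic variation of $\hat\theta$ by $2b/(ws)$. For each fixed $Z$, this bound passes to uniform limits of fitted maps. Hence $B\ge wsQ/2$.

*Upper bound.* Assume $Q<\infty$, and fix a finite set $S'\subseteq S$. Following Burkholder's method [9], let $U(\nu)$ be the supremum defining $Q$, restricted to processes in $S'\cup\{0\}$ that start at $\nu$. Then $0\le U\le Q$.

For $\nu\in S'$, consider the linear program

$$\max_{\pi\ge0}\ \sum_{\lambda\in S'}\pi_\lambda\big(U(\lambda)+\|\varphi_\lambda-\varphi_\nu\|^2-\|\varphi_\nu\|^2\big)\quad\text{subject to}\quad\sum_{\lambda\in S'}\pi_\lambda\lambda\le\nu.$$

Summing the $J$ constraints shows that $\sum_\lambda\pi_\lambda\le1$. A feasible $\pi$ therefore defines a supermartingale step from $\nu$: move to $\lambda$ with probability $\pi_\lambda$, and otherwise move to $0$.

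Following this step by nearly optimal processes shows that the value of the program is at most $U(\nu)-\|\varphi_\nu\|^2$. The unit mass at $\nu$ attains this value. By linear programming duality, there is $\alpha_\nu\in[0,\infty)^J$ such that

$$\langle\lambda,\alpha_\nu\rangle+\|\varphi_\nu\|^2\ge U(\lambda)+\|\varphi_\lambda-\varphi_\nu\|^2\quad\text{for all }\lambda\in S',\text{ with equality at }\lambda=\nu.\tag{10}$$

Take $r_\nu=0$ and $a_\nu=\frac{ws}2\alpha_\nu$. Substituting $U(\lambda)=\langle\lambda,\alpha_\lambda\rangle+\|\varphi_\lambda\|^2$ into (10) gives (5), with $v=\frac{ws}2U$. Theorem 3(a) now yields $B\le wsQ/2$. The lasso bounds follow from Theorem 3(b), since $\kappa_S=1$. ∎

## Corollary 6: line segments, fixed sum

Let $J\ge2$, and let $S=\{\lambda^0+xe:x\in I\}\subseteq\Lambda$ be a nondegenerate segment with $\|e\|=1$ and $s(\lambda)\equiv s$. Regard $\varphi$ as a function of $x$. Then $B(\varphi)$ is finite if and only if $\varphi$ lies in the Sobolev space $H^1(I)$. In that case,

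$$\frac{ws\lambda_{min}}2\int_I\|\varphi'\|^2\le B(\varphi)\le\frac{ws}2\Big(\max_I\|\varphi\|^2+9s\int_I\|\varphi'\|^2\Big).$$

### Proof

Suppose that $V\le b$ on $S$. For $\lambda=\nu+he$ with $h>0$, inequality (2) gives

$$ws\,\|\hat\theta_\lambda-\hat\theta_\nu\|^2/h\le\langle e,R_\nu-R_\lambda\rangle.$$

Over a partition of $I$, the right sides sum to at most $2b/\lambda_{min}$. Passing to limits and applying Riesz's criterion proves necessity and the lower bound.

For the upper bound, let $\bar I=\{x:\lambda^0+xe\ge0\}$. This interval has length at most $\sqrt2s$. Put $m=(\mathcal M\|\varphi'\|)^2$ and

$$U(x)=\max_I\|\varphi\|^2+\int_I\big(\sqrt2s-|x-t|\big)m(t)\,dt.$$

The function $U$ is concave and differentiable. On $\bar I$, it exceeds $\max_I\|\varphi\|^2$ by an amount between $0$ and $9s\int_I\|\varphi'\|^2$. If $\ell$ is its tangent at $x'\in I$, then for all $x\in I$,

$$\ell(x)-U(x)=2\int_{x'}^x(x-t)m(t)\,dt\ge\|\varphi(x)-\varphi(x')\|^2.$$

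The affine function $\ell-\|\varphi(x')\|^2$ is nonnegative on $\bar I$. It therefore defines a linear functional on the span of $S$ that is nonnegative on the nonnegative vectors of that span. By Farkas' lemma, this functional is represented by some $\alpha\in[0,\infty)^J$. Thus (10) holds, and we conclude as in Theorem 5. ∎

## Example fitted maps

**Elastic net.** Take $J=1$ and $P_1(\theta)=\|\theta\|_1$. By Theorems 3(c) and 4, every Lipschitz curve $\varphi:\Lambda\to[0,\infty)^q$ is a uniform limit of the first $q$ coefficients of elastic net paths. The infimum of the values of $C$ that permit this lies between

$$\max\{wE(\varphi)/2,\ \lambda_{min}H\}\qquad\text{and}\qquad25(1+\kappa/4)\,wE(\varphi)+\lambda_{max}H.$$

The lower bound also uses $V(\lambda)\ge\lambda\|\hat\theta_\lambda\|_1$. Neither bound grows with the accuracy or with the number of oscillations of $\varphi$. So no modulus of continuity or bound on the variation of the derivative holds in terms of $C$, $w$ and $\Lambda$ alone.

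**Two or more lasso penalties.** On a segment as in Corollary 6, take $\varphi(x)=|x-x_0|^\gamma$ with $x_0\in I$ and $\gamma>0$. This map is a uniform limit of lasso fitted maps with bounded $C$ exactly when $\gamma>1/2$. Together with (7), this shows that a dimension-free Lipschitz bound without $K$ exists if and only if $J=1$. It also shows that the Hölder exponent $1/2$ in (2) is optimal for $J\ge2$.

**Line segments do not suffice.** The proofs in [1] work along one segment of $\Lambda$ at a time. For $J\ge3$, the values of $B$ on segments do not determine $B$, even up to a constant.

Let $S$ be a two-dimensional disc in $\Lambda$ on which $s(\lambda)\equiv s$. Choose interior points $\lambda^1,\dots,\lambda^N$, no three collinear. Choose $\eta\le1$ so small that the closed $\eta$-discs around them are disjoint and lie in $S$, and no line meets three of them. Put

$$\varphi(\lambda)=\sum_i\sqrt\eta\,\big(1-\|\lambda-\lambda^i\|/\eta\big)_+.$$

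On every segment, $\int|\varphi'|^2\le4$. By Corollary 6, each restriction to a segment has $B\le ws(1+36s)/2$, whatever the value of $N$.

Now suppose that a problem with $V\le b$ approximates $\varphi$ closely enough on all of $S$. Let $e$ be the unit vector from $\lambda^i$ toward $\lambda^k$, and let $\xi=\lambda^i+\eta e$. Then $\|\hat\theta_\xi-\hat\theta_{\lambda^i}\|^2\ge\eta/2$, so (2) gives

$$\langle e,R_{\lambda^i}-R_\xi\rangle\ge ws/2,\qquad\langle e,R_\xi-R_{\lambda^k}\rangle\ge0.$$

Project the vectors $R_{\lambda^i}$ onto the plane parallel to $S$. The projections are $ws/2$-separated and lie in a disc of radius $b/\lambda_{min}$. Comparing areas gives

$$B(\varphi)\ge ws\lambda_{min}(\sqrt N-1)/4.$$

**The norm in (3).** Let $J$ be even, $p=1$, and $X=y=\theta^*=0$. Take $P_j(\theta)=K|\theta-c|$ for $j\le J/2$, and $P_j(\theta)=K|\theta+c|$ otherwise, where $c>0$. Near the diagonal of $\Lambda$,

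$$\hat\theta_\lambda=\frac K{ws(\lambda)}\Big(\sum_{j\le J/2}\lambda_j-\sum_{j>J/2}\lambda_j\Big).$$

Its Euclidean Lipschitz constant is therefore at least $\sqrt JK/(wJ\lambda_{min})$. As $c\to0$, we have $C\to0$ and $D\to K/(wJ\lambda_{min})$. So the Euclidean form of (3) needs the factor $\sqrt J$.
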